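# Sharp Limits to the Regularity of Minimizers and of Adjoint States under Several State Constraints

Claude

*Autonomous unpublished manuscript*

Frankowska proved that the velocity $z'$ and the adjoint state of a normal extremal are Lipschitz when the state constraints are positively linearly independent and the Hamiltonian $H$ is regular, with $H_p$ strongly monotone in normal directions. We study how much more is true when $H$ and the constraints have smoothness of order $r>2$. Examples with two constraints show that $z''$ need not have more than $(r-2)/\max\{2,(r-1)\sigma\}$ derivatives in $L^\sigma$. We prove that this exponent is attained for $r\le 3$, and that every smaller exponent is attained for all $r$ if $H_{pp}$ is positive definite. For $C^\infty$ data, $z''$ may have unbounded variation and be discontinuous on a set of positive measure. When $H_{pp}$ is singular, the derivative of the adjoint state may violate any prescribed modulus of continuity in $L^1$, even for a $C^\infty$ linear-quadratic problem.

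*Keywords:* Optimal control, state constraints, adjoint state, positive linear independence, fractional regularity, counterexamples

*2020 Mathematics Subject Classification:* 49N60, 49K15, 41A15

## 1. Introduction

We are concerned with minimizing
$$\varphi(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt$$
over the solutions of
$$x'=f(t,x,u),\quad u(t)\in U(t),\quad x(t)\in K,\quad (x(0),x(1))\in K_1,$$
where $K=\{x\in\mathbb R^n\mid h_j(x)\le0,\ j=1,\dots,m\}$. The Hamiltonian is
$$H(t,x,p)=\sup_{u\in U(t)}\big(\langle p,f(t,x,u)\rangle-L(t,x,u)\big).$$
Let $(z,\bar u)$ satisfy the maximum principle in normal form. Its adjoint state is $q=p+\psi$, where $p$ is absolutely continuous and $\psi$ is the primitive of a measure directed along the normal cone $N_K(z(t))$.

Frankowska [5] obtained Lipschitz continuity of $z'$ and $\psi$ from two structural conditions. The first is positive linear independence:
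$$0\notin co\{\nabla h_j(x)\mid h_j(x)=0\}\quad\forall\,x\in\partial K.\tag{1}$$
The second is monotonicity in normal directions: for each $R>0$ there is $k_R>0$ with
$$\langle H_p(t,z(t),p_1)-H_p(t,z(t),p_2),p_1-p_2\rangle\ge k_R|p_1-p_2|^2\tag{2}$$
whenever $|p_1|,|p_2|\le R$ and $p_1-p_2\in N_K(z(t))$.

Since $z''$ usually jumps where the trajectory meets $\partial K$, this theorem cannot be improved in the Hölder scale. A single jump, however, is compatible with bounded variation, and with any number $s<1/\sigma$ of derivatives in $L^\sigma$. We ask how much of this regularity follows from (1), (2) and smoothness of the data.

For $r=k+\alpha$, with $k$ an integer and $0<\alpha\le1$, write $\mathcal C^r=C^{k,\alpha}_{loc}$. The constraints in [5] are of class $\mathcal C^2$. For $1\le\sigma<\infty$ and $s>0$, we write $v\in B^s_\sigma$ if $v\in L^\sigma(0,1)$ and
$$\|\Delta_\tau v\|_\sigma:=\|v(\cdot+\tau)-v\|_{L^\sigma(0,1-\tau)}=O(\tau^s).$$
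Recall that $W^{s,\sigma}\subset B^s_\sigma\subset W^{s',\sigma}$ for $0<s'<s<1$. Set
$$s(r,\sigma)=\frac{r-2}{\max\{2,(r-1)\sigma\}}.$$

We construct problems satisfying the hypotheses of [5], each with two constraints and a unique minimizer, that have the following properties.

*i*) The constraints are of class $\mathcal C^r$, $H_{pp}=Id$, and $z''\notin B^s_\sigma$ for every $s>s(r,\sigma)$. Here $r>2$ and $\sigma\ge1$ are arbitrary (Theorem 3.1).

*ii*) The data are $C^\infty$, $H_{pp}=Id$, and $z''$ has essential discontinuities on a set of positive measure (Theorem 3.2).

*iii*) The problem is linear-quadratic with $C^\infty$ data, $K$ is a quadrant, and $\|\Delta_\tau\psi'\|_1$ violates a modulus of continuity given in advance (Theorem 3.3).

We then show that the exponent in *i*) is the right one. Suppose that, in addition to the hypotheses of [5], $H$ and the $h_j$ are of class $\mathcal C^r$.

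*iv*) If $2<r\le3$, then $z''\in B_\sigma^{s(r,\sigma)}$ (Theorem 4.1).

*v*) If $r>2$ and $H_{pp}$ is positive definite along the extremal, then $z'',\psi'\in B^s_\sigma$ for every $s<s(r,\sigma)$ (Theorem 5.1).

Thus $C^{2,1}$ data give $z''$ exactly half a derivative in $L^1$, while under (1) and (2) alone no amount of smoothness gives $\psi'$ a fractional derivative. Two limitations should be noted. Smoothness of $H$ usually fails where a control constraint becomes active. Also, for $r>3$ and singular $H_{pp}$, we only show that the best exponent for $z''$ lies between $1/(2\sigma)$ and $s(r,\sigma)$.

Lipschitz continuity of optimal controls goes back to Hager [6] and Malanowski [8], who assumed linear independence of the active constraints. Shvartsman and Vinter [10] and Frankowska [5] weakened this to positive linear independence. Bettiol and Frankowska [1] obtained Hölder estimates under weaker regularity assumptions, and Bonnans [2] treated constraints of higher order. For energy minimizing maps avoiding one obstacle, Liu [7] showed that $C^{1,1}$ is the least Hölder regularity of the obstacle that makes continuous minimizers $C^{1,1}$. These results concern regularity up to the Lipschitz level.

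Above that level, the closest result we know is the theorem of Brezis and Kinderlehrer [3]: for the scalar obstacle problem with smooth data, the Laplacian of the solution has locally bounded variation. By *ii*), its analogue fails under (1). By *v*), all the fractional regularity that it would imply in $W^{s,\sigma}$, $s<1/\sigma$, survives when $H_{pp}>0$.

The proofs of *iv*) and *v*) order the possible sets of active indices so that, between two occurrences of the first set, the extremal stays close to a single smooth regime. This gives approximations of $z''$ by piecewise polynomials with few pieces. Two tools are borrowed. Replacing smooth data by Taylor polynomials, in order to use bounds on algebraic complexity, is Yomdin's method [11]. Deducing smoothness from approximation with free knots is classical, see Petrushev [9] and [4, Chapter 12].

Section 2 collects the assumptions and three lemmas, and Section 3 contains the examples. Sections 4 and 5 prove *iv*) and *v*). Section 6 transfers the estimates to optimal controls.

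## 2. Preliminaries

We work in the setting of [5, Section 3]. Fix $r>2$ and consider the following assumptions.

**(A1)** $h=(h_1,\dots,h_m)\in\mathcal C^r$, $\nabla h_j\ne0$ on $\{h_j=0\}$, and (1) holds.

**(A2)** Near $graph(z)\times\mathbb R^n$, $H$ is the restriction of a $\mathcal C^r$ function on an open subset of $\mathbb R^{1+2n}$, and (2) holds.

**(A3)** $(z,\bar u)$ satisfies the normal constrained maximum principle [5, Definition 3.1] with multipliers $p,\psi$. For almost every $t$, $(L,f)(t,\cdot,\bar u(t))$ is differentiable at $z(t)$ and $-p'=f_x^*(p+\psi)-L_x$. The map $(t,x)\rightsquigarrow\{(L(t,x,u)+v,f(t,x,u))\mid u\in U(t),\ v\ge0\}$ has closed graph.

The next statement contains all that we use from [5].

**Proposition 2.1.** *Assume* (A1)–(A3). *Then $q=p+\psi$ extends from $(0,1)$ to a Lipschitz function on $[0,1]$. Put $\xi(t)=(t,z(t),q(t))$ and $\nu=\psi'$. There are $\Lambda>0$ and a measurable $\lambda:[0,1]\to[0,\Lambda]^m$ such that almost everywhere*
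$$z'=H_p(\xi),\quad q'=-H_x(\xi)+\nu,\quad \nu=Dh(z)^*\lambda,\quad\lambda_jh_j(z)=0.\tag{3}$$

**Proof.** For almost every $t$, the nonnegative function
$$x\mapsto H(t,x,q(t))-\langle q(t),f(t,x,\bar u(t))\rangle+L(t,x,\bar u(t))$$
vanishes at $z(t)$. Hence $p'=-H_x(\xi)$, which is bounded. By [5, Theorems 3.4 and 4.2], $\psi$ is Lipschitz on $(0,1)$ and $z'=H_p(\xi)$. By [5, (43)], $\psi'\in N_K(z)$ almost everywhere. This cone is generated by the active gradients, so $\lambda$ exists by measurable selection. It is bounded by (1) and compactness. □

Differentiating, we get
$$z''=b(\xi)+S(\xi)\nu,\qquad S=H_{pp},\quad b=H_{pt}+H_{px}H_p-H_{pp}H_x.\tag{4}$$
Here $b,S\in\mathcal C^{r-2}$, and $S\ge0$ because $H$ is convex in $p$.

Set $g=h\circ z\in C^{1,1}$. Since $g_j\le0$, we have $g_j'=0$ at the interior zeros of $g_j$, and so $g_j''=0$ at almost all of them. Fix a set $\mathcal D\subset(0,1)$ of full measure on which this property, (3) and (4) hold. Let $I(t)=\{j\mid g_j(t)=0\}$ and $E_I=\{t\in\mathcal D\mid I(t)=I\}$. Then on $E_I$
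$$g_j=g_j'=g_j''=0\quad(j\in I),\qquad\lambda_j=0\quad(j\notin I).\tag{5}$$

We write $X\lesssim Y$ for $X\le CY$, where $C$ does not depend on the small parameters or on the interval considered. The length of an interval $T$ is $|T|$. End points of intervals are ignored in partitions.

**Lemma 2.2.** *Let measurable sets $E_1,\dots,E_k\subset T$ cover almost all of a compact interval $T$. Let $\Phi_i$ be Lipschitz on $T$ and zero on $E_i$, and let $\Theta,\Xi_i$ be integrable. Assume that*
$$\Phi_i'\le\Theta-\Xi_i\quad\text{a.e. on }E_j,\ \text{whenever }i\le j.$$
*Then $T$ can be divided into fewer than $2^k$ intervals $T'$, each of which satisfies $\int_{T'}\Xi_i\le\int_{T'}\Theta$ for some $i$.*

**Proof.** We use induction on $k$ and discard empty sets. Let $T'=[\inf E_1,\sup E_1]$. As $\Phi_1$ vanishes at both ends of $T'$, we have $0\le\int_{T'}(\Theta-\Xi_1)$. If $k=1$, then $T'=T$. Otherwise the at most two remaining intervals are covered, up to null sets, by $E_2,\dots,E_k$. This gives at most $1+2(2^{k-1}-1)$ intervals. □

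**Lemma 2.3.** *Consider at most $d$ real rational functions of degree at most $d$, a bounded interval $T_0$, and $\varepsilon,\eta\in(0,1/2)$. Then $T_0$ can be divided into $\lesssim\varepsilon^{-1}\log(1/\eta)$ intervals with the following property. Apart from some exceptional intervals of total length $\lesssim\eta|T_0|$, each of the functions $v$ is smooth on the closure of each interval $T$ and satisfies there*
$$|v^{(i)}(t)|\le C_i(\varepsilon/|T|)^i|v(t)|,\qquad i\ge1.\tag{6}$$
*The constants depend only on $d$ and $i$. Property* (6) *passes to subintervals.*

**Proof.** Ignore functions that vanish identically. Let $Z$ consist of the real parts of all complex zeros and poles. Factorization gives $|v^{(i)}(t)|\le C_i|v(t)|\,dist(t,Z)^{-i}$. Declare the $\eta|T_0|$-neighborhood of $Z$ exceptional. On each remaining component $(t_1,t_2)$,
$$dist(t,Z)\ge\eta|T_0|+\min\{t-t_1,t_2-t\}.$$
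Subdividing geometrically from both ends gives $\lesssim\varepsilon^{-1}\log(1/\eta)$ intervals with $|T|\le\varepsilon\,dist(T,Z)$. □

**Definition 2.4.** A bounded measurable function $v$ *has rate* $a\ge0$ if there are $C,d$ with the following property. For every $\ell\in(0,1]$ there are a partition of $[0,1]$ into at most $C/\ell$ intervals and a function $P$, polynomial of degree at most $d$ on each of them, such that $\|v-P\|_2\le C\ell^a$.

It suffices to check this for small $\ell$. Every bounded measurable function has rate $0$.

**Lemma 2.5.** *If $v$ has rate $a>1/2$, then $\|\Delta_\tau v\|_1\lesssim\tau^{2a/(2a+1)}$.*

**Proof.** Let $P_i$ correspond to $\ell=2^{-i}$. On each interval we may take for $P_i$ the orthogonal projection of $v$ onto polynomials of degree at most $d$. Then $\|P_i\|_\infty\lesssim1$. For any such polynomial $P$, equivalence of norms gives
$$\|\Delta_\tau(P1_T)\|_{L^1(\mathbb R)}\lesssim\min\{\tau,|T|\}\,\|P\|_{L^\infty(T)}\lesssim\tau^{1/2}\|P\|_{L^2(T)}.$$
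Summing over intervals and using the Cauchy–Schwarz inequality,
$$\|\Delta_\tau P_i\|_1\lesssim\tau2^i,\qquad\|\Delta_\tau(P_{i+1}-P_i)\|_1\lesssim(\tau2^i)^{1/2}2^{-ia}.$$
Write $v=P_k+\sum_{i\ge k}(P_{i+1}-P_i)$ and choose $2^k$ comparable to $\tau^{-1/(2a+1)}$. □

## 3. Minimizers and Adjoint States of Limited Regularity

In this section both end points are fixed, $\varphi=0$, and the control is unconstrained. The transversality condition is therefore void.

**Theorem 3.1.** *Let $r>2$ and $1\le\sigma<\infty$. There is a problem with $n\le3$, $m=2$, $f=u$ and $L=\frac12|u|^2+\langle c,x\rangle$ whose unique minimizer satisfies* (A1)–(A3), *while $z'',\psi'\notin B^s_\sigma$ for every $s>s(r,\sigma)$.*

**Theorem 3.2.** *There is a problem with $n=m=2$, $f=u$, $L=\frac12|u|^2$ and $h\in C^\infty$ whose unique minimizer satisfies* (A1)–(A3), *while every representative of $z''=\psi'$ is discontinuous on a set of positive measure. In particular, none has bounded variation.*

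**Theorem 3.3.** *Let $\omega:(0,1)\to(0,\infty)$ satisfy $\omega(0+)=0$. There is $e\in C^\infty(\mathbb R)$ such that the problem*
$$\min\int_0^1\Big(\frac{u^2}2+x_2\Big)dt,\qquad x_1'=e'(t),\quad x_2'=u,\quad x_2\ge|x_1|,\quad x(0)=x(1)=0$$
*has a unique minimizer, this minimizer satisfies* (A1)–(A3) *for all $r$, and every multiplier $\psi$ as in* (A3) *satisfies*
$$\limsup_{\tau\to0+}\|\Delta_\tau\psi'\|_1/\omega(\tau)=\infty.$$

The three proofs use the same perturbation. Fix $\beta\in C_c^\infty(-1,1)$ with $y\beta(y)\ge0$ everywhere and $\beta(y)=y$ for $|y|\le1/2$. Put $c_0=1/(20+20\|\beta''\|_\infty)$. Given disjoint intervals $T_i=(y_i-\ell_i,y_i+\ell_i)\subset(0,1)$ and slopes $0<\theta_i\le c_0\ell_i$, define
$$e(y)=\sum_i\theta_i\ell_i\,\beta\Big(\frac{y-y_i}{\ell_i}\Big).$$
Then $|e|,|e'|,|e''|\le1/20$. Moreover,
$$\theta_i\lesssim\ell_i^{r-1}\quad\Longrightarrow\quad e\in\mathcal C^r.\tag{7}$$
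Indeed, if $r=k+\alpha$, the terms have disjoint supports, tend to zero in $C^k$, and are bounded in $C^{k,\alpha}$.

Given numbers $0<d_k\le2^{-k^2}$, we define the *standard family* as follows. For each $k\ge k_0$, pack the middle half of $[2^{-k},2^{1-k}]$ with blocks of length $20d_k$. At the center of each block place one interval $T_i$ with $\ell_i=d_k$. There are $\gtrsim2^{-k}/d_k$ intervals of generation $k$. We always take $k_0$ large, in particular so that the slopes chosen below satisfy $\theta_i\le c_0\ell_i$.

**Lemma 3.4.** *Let $f=u$, $L=\frac12|u|^2+\langle c,x\rangle$, and assume* (A1). *Suppose that $z\in C^{1,1}([0,1];K)$ and bounded measurable $\lambda_j\ge0$ satisfy*
$$z''=c+\sum_j\lambda_j\nabla h_j(z),\qquad\lambda_jh_j(z)=0,\qquad\sum_j\lambda_j\|D^2h_j\|_\infty\le9.$$
*Then $z$ is the unique minimizer with its end points, and* (A2), (A3) *hold with $\psi'=z''-c$.*

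**Proof.** Let $z+w$ be admissible with finite cost. For active $j$, Taylor's formula gives $\langle\nabla h_j(z),w\rangle\le\frac12\|D^2h_j\|_\infty|w|^2$. After an integration by parts, the difference of the costs is
$$\int_0^1\Big(\frac12|w'|^2-\sum_j\lambda_j\langle\nabla h_j(z),w\rangle\Big)\ge\frac12\int_0^1(|w'|^2-9|w|^2).$$
This is positive for $w\neq0$, since $9<\pi^2$. Finally, $H=\frac12|p|^2-\langle c,x\rangle$, and we may take $p(t)=z'(0)+tc$ and $\psi=z'-p$. □

**Proof of Theorems 3.1 and 3.2.** *First construction.* In the plane take $c=0$ and
$$h_1(x)=-\tfrac12x_1^2-x_2,\qquad h_2(x)=-\tfrac12x_1^2+e(x_1)-x_2.$$
Thus $K$ is the complement of two overlapping strictly convex obstacles. Both gradients have last coordinate $-1$, so (1) holds.

Call the interval $|y-y_i|\le\theta_i/2$ a *bridge*. Define
$$\Gamma(y)=-\tfrac12y^2+\begin{cases}\frac12(y-y_i+\theta_i/2)^2&\text{on the }i\text{-th bridge},\\ \max\{e(y),0\}&\text{elsewhere.}\end{cases}$$
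Since $e(y)=\theta_i(y-y_i)$ near the bridge, values and first derivatives match at its ends. Hence $\Gamma\in C^{1,1}$. Its graph lies in $K$, and lies on $\partial K$ off the bridges. On $[0,1]$ we have $|\Gamma'|\le21/20$. Also $\Gamma''=0$ on the bridges, and $|\Gamma''+1|\le1/20$ almost everywhere off them.

Let $z(t)=(y(t),\Gamma(y(t)))$ traverse the graph over $[0,1]$ in unit time, with constant speed $v$. Then $1\le v\le3/2$, $\ 2/3\le y'\le3/2$, and
$$z''=\frac{-v^2\Gamma''}{(1+\Gamma'^2)^2}\,(\Gamma',-1).$$
The scalar factor lies in $[0,3]$ and vanishes on the bridges. Elsewhere $(\Gamma',-1)$ is the gradient of an active constraint. As $\|D^2h_j\|_\infty\le21/20$, Lemma 3.4 applies. Furthermore,
$$z''=0\ \text{ on the bridges},\qquad|z''|\ge1/4\ \text{ a.e. off them}.\tag{8}$$

To prove Theorem 3.2, let the $T_i$ be the gaps of a Cantor set $\mathcal K\subset[0,1]$ of positive measure, and take $\theta_i=c_0\ell_i\exp(-1/\ell_i)$. By (7), $e\in C^\infty$. Every neighborhood of a point of $\mathcal K$ contains a whole gap. So (8) shows that $z''$ has essential oscillation at least $1/4$ at each point of $y^{-1}(\mathcal K)$, a set of positive measure.

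For Theorem 3.1, take the standard family with $d_k=2^{-k^2}$ and $\theta_i=\ell_i^{r-1}$. Then $h\in\mathcal C^r$. Put $\tau_k=2d_k^{r-1}$. If $y(t)$ is in a bridge of generation $k$, then $y(t+\tau_k)$ is in the same $T_i$ but outside the bridge. By (8),
$$\|\Delta_{\tau_k}z''\|_\sigma^\sigma\gtrsim2^{-k}d_k^{r-2}\gtrsim2^{-k}\tau_k^{(r-2)/(r-1)}.$$
The factor $2^{-k}$ decays more slowly than any positive power of $\tau_k$. This proves Theorem 3.1 when $(r-1)\sigma\ge2$.

*Second construction.* Suppose that $(r-1)\sigma<2$, and put $\alpha=r-2$. Take the standard family with $d_k=2^{-k^2}$ and $\theta_i=\ell_i^{1+\alpha/2}$. Choose $0\le\chi\in C_c^\infty(1,2)$ equal to $1$ on $[5/4,7/4]$, and $\vartheta\in C_c^\infty(\mathbb R)$ with $\vartheta(y)=y$ on $[-1,1]$. In $\mathbb R^3$ set $c=(0,0,1)$ and
$$\kappa(y)=2\|\beta''\|_\infty\sum_{k\ge k_0}d_k^{\alpha/2}\chi(2^ky),\qquad h_\pm(x)=\pm\kappa(x_1)\big(\vartheta(x_2)-e(x_1)\big)-x_3.$$
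Then $\kappa\in C^\infty$ and $2|e''|\le\kappa$. The product $\kappa e$ has the same form as $e$, with slopes proportional to $\ell_i^{r-1}$. By (7), $h_\pm\in\mathcal C^r$. Condition (1) holds as before, and $\|D^2h_\pm\|_\infty\le1$ for large $k_0$.

Let $z$ traverse the curve $(y,e(y),0)$, $0\le y\le1$, in unit time with constant speed $v$. Then $v^2\le2$ and $2/3\le y'\le3/2$. Both constraints are active, and
$$\nabla h_\pm(z)=\pm\kappa\,(-e',1,0)-c,\qquad z''=\mu\,(-e',1,0),\qquad\mu=\frac{v^2e''}{(1+e'^2)^2}.$$
Since $|\mu|\le\kappa$, Lemma 3.4 applies with $\lambda_\pm=(1\pm\mu/\kappa)/2$, where $0/0=0$.

Put $\tau_k=4d_k$. If $y(t)$ is in an interval $T_i$ of generation $k$, then $y(t+\tau_k)$ is in the same block but outside $T_i$. There $z''=0$. Consequently
$$\|\Delta_{\tau_k}z''\|_\sigma^\sigma\gtrsim2^{-k}\tau_k^{\sigma\alpha/2},$$
which excludes every $s>\alpha/2=s(r,\sigma)$. □

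**Proof of Theorem 3.3.** Take the standard family with $d_k$ so small that $\omega(d_k/2)\le4^{-k}$. Let $\theta_i=c_0\ell_i\exp(-1/\ell_i)$, so that $e\in C^\infty$. This time the bridges are the intervals $|t-y_i|\le\theta_i$. Set $\Gamma(t)=\frac12((t-y_i)^2+\theta_i^2)$ on them, and $\Gamma=|e|$ elsewhere. Then $\Gamma\in C^{1,1}$ and $\Gamma\ge|e|$. Also $\Gamma''=1$ on the bridges, and $|\Gamma''|\le1/20$ almost everywhere off them.

Put $z=(e,\Gamma)$. Any competitor has the form $(e,\Gamma+w)$, with $w\ge0$ off the bridges. Its cost exceeds that of $z$ by
$$\int_0^1\Big(\frac12w'^2+(1-\Gamma'')w\Big)\ge\frac12\int_0^1w'^2.$$
So $z$ is the unique minimizer.

The constraints $h_\pm=\pm x_1-x_2$ satisfy (A1), and $H=p_1e'(t)+\frac12p_2^2-x_2$. Every normal $\nu$ to $K$ has $|\nu_1|\le|\nu_2|$, so (2) holds with $k_R=1/2$. Assumption (A3) holds with $p(t)=(0,t)$ and $\psi'=(1-\Gamma'')(\operatorname{sgn}e,-1)$.

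Now let $p,\psi$ be any multipliers as in (A3). Proposition 2.1 gives $q_2=\Gamma'$ and $\psi_2'=\Gamma''-1$. For $\theta_i<|t-y_i|<\ell_i/2$ we have $\Gamma''=0$, and $N_K(z(t))$ is the ray through $(\operatorname{sgn}(t-y_i),-1)$. Hence $\psi_1'=\operatorname{sgn}(t-y_i)$ there.

Take $\tau_k=d_k/2$. For each $T_i$ of generation $k$ we get $\Delta_{\tau_k}\psi_1'=2$ on $(y_i-\ell_i/2+\theta_i,\,y_i-\theta_i)$. Therefore $\|\Delta_{\tau_k}\psi'\|_1\gtrsim2^{-k}\ge2^k\omega(\tau_k)$. □

## 4. Sharp Regularity under Monotonicity in Normal Directions

**Theorem 4.1.** *Assume* (A1)–(A3) *with $2<r\le3$. Then $z''\in B_\sigma^{s(r,\sigma)}$ for every $1\le\sigma<\infty$.*

Put $\alpha=r-2$. The theorem will follow from a local approximation by step functions.

**Lemma 4.2.** *Under the assumptions of Theorem* 4.1, *the restriction of $z''$ to each $E_I$ is Hölder continuous with exponent $\alpha/2$. Moreover, on every interval $T\subset[0,1]$ there is a step function $P$ with fewer than $2^{2^m}$ steps such that*
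$$\int_T|z''-P|^2\lesssim|T|^{1+\alpha}.\tag{9}$$

**Proof.** By (3) and (4), $g''=c(t)+M(t)\lambda$ on $\mathcal D$, where $c$ and $M=Dh(z)S(\xi)Dh(z)^*$ are $\alpha$-Hölder in $t$. Fix $t_*\in T$ and introduce the seminorm $|\mu|_*^2=\langle M(t_*)\mu,\mu\rangle$. Since $|Sx|^2\le\|S\|\langle Sx,x\rangle$, equation (4) gives
$$|z''(t)-z''(s)|\lesssim|\lambda(t)-\lambda(s)|_*+|T|^\alpha\qquad(s,t\in T\cap\mathcal D).\tag{10}$$
If $s,t\in T\cap E_I$, then by (5)
$$0=\langle\lambda(t)-\lambda(s),g''(t)-g''(s)\rangle=|\lambda(t)-\lambda(s)|_*^2+O(|T|^\alpha).\tag{11}$$
Taking $T=[s,t]$ proves the first assertion.

For each $E_I$ that meets $T$, choose $t_I\in E_I\cap T$ and put
$$\lambda^I=\lambda(t_I),\qquad\Phi_I=\langle\lambda^I,g'\rangle,\qquad\rho_I=\langle\lambda^I,c(t_*)\rangle+\tfrac12|\lambda^I|_*^2.$$
By (5), $\Phi_I=\Phi_I'=0$ on $E_I$. Almost everywhere in $T$,
$$\Phi_I'=\rho_I+\tfrac12|\lambda|_*^2-\tfrac12|\lambda-\lambda^I|_*^2+O(|T|^\alpha).$$
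Order the sets $I$ by increasing $\rho_I$. If $\rho_I\le\rho_J$, then (11) shows that on $E_J\cap T$
$$\Phi_I'=\Phi_I'-\Phi_J'\le C|T|^\alpha-\tfrac12|\lambda-\lambda^I|_*^2.$$
Lemma 2.2 divides $T$ into intervals $T'$ with $\int_{T'}|\lambda-\lambda^I|_*^2\lesssim|T|^\alpha|T'|$ for some $I$. Set $P=z''(t_I)$ on $T'$ and apply (10). □

**Proof of Theorem 4.1.** Let $\sigma_0=2/(1+\alpha)$. It is enough to show that, for small $\tau$,
$$\|\Delta_\tau z''\|_{\sigma_0}^{\sigma_0}\lesssim\tau^{\alpha/(1+\alpha)}.\tag{12}$$
The case $\sigma<\sigma_0$ then follows from Hölder's inequality, and the case $\sigma>\sigma_0$ from the boundedness of $z''$.

Extend $z''$ from each nonempty $E_I$ to an $\alpha/2$-Hölder function $v_I$ on $[0,1]$. Let $C_1\ge1$ be a constant to be chosen. For each $d\in2^{\mathbb Z}$ with $C_1\tau^{\alpha/2}\le d\le2\|z''\|_\infty$, put
$$A_d=\{t\mid d<|\Delta_\tau z''(t)|\le2d\},\qquad\ell_d=(d^2\tau)^{1/(1+\alpha)}.$$
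Outside these sets $|\Delta_\tau z''|\le2C_1\tau^{\alpha/2}$ almost everywhere, which is admissible in (12). For small $\tau$,
$$\tau\le\ell_d\le1/2,\qquad\ell_d^{\alpha/2}\le C_1^{-1/(1+\alpha)}d.\tag{13}$$

Divide $[0,1-\tau]$ into intervals $T$ with $\ell_d\le|T|\le2\ell_d$, and apply (9) on $T+[0,\tau]$. If $t\in A_d\cap T$, then either $[t,t+\tau]$ contains a jump of $P$, or $|z''-P|>d/2$ at $t$ or at $t+\tau$. Thus $A_d\cap T$ has measure $\lesssim\tau+\ell_d^{1+\alpha}/d^2=2\tau$, and
$$\int_{A_d\cap T}|\Delta_\tau z''|^{\sigma_0}\lesssim d^{\sigma_0}\tau\le\tau^{\alpha/(1+\alpha)}|T|.\tag{14}$$

It remains to bound $\sum|T|$ over the pairs $(d,T)$ for which $A_d\cap T$ has positive measure. For such a pair there are $I,J$ and $t\in A_d\cap T\cap E_I$ with $t+\tau\in E_J$. If $C_1$ is large, Hölder continuity and (13) give
$$d/2\le|v_I-v_J|\le4d\quad\text{throughout }T.$$
At a given point, and for given $I,J$, at most four values of $d$ satisfy these inequalities. Hence $\sum|T|\le4^{m+1}$. Summing (14) proves (12). □

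**Remark.** If $S(\xi)$ is positive definite on $[0,1]$, then (4) gives the same estimate for $\psi'$. Theorem 3.3 shows that this additional hypothesis cannot be dropped. □

## 5. Sharp Regularity for Nondegenerate Hamiltonians

**Theorem 5.1.** *Assume* (A1)–(A3) *with $r>2$, and let $H_{pp}(\xi(t))$ be positive definite for all $t\in[0,1]$. Then $z'',\psi'\in B^s_\sigma$ for every $1\le\sigma<\infty$ and $0<s<s(r,\sigma)$.*

We deduce it from the following approximation result.

**Proposition 5.2.** *Under the assumptions of Theorem* 5.1, *$V=(z'',q')$ has every rate $a<(r-2)/2$.*

The constant vectors $\lambda^I$ of Section 4 will be replaced by piecewise rational functions. The difficulty is that the active gradients can be arbitrarily close to linear dependence. We handle it by regularization, and improve the rate in small steps.

**Proof.** Fix $a_*<(r-2)/2$. Choose $\gamma>0$ so small that
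$$(1-(2+a)\gamma)\min\{(r-2)/2,\ a+1\}\ge a+\gamma\qquad\forall\,a\in[0,a_*].$$
We show that if $V$ has rate $a\in[0,a_*]$, then it has rate $a+\gamma/2$. Starting from rate $0$, finitely many such steps reach $a_*$.

For small $\ell$ put
$$\varepsilon=\ell^\gamma,\quad\varepsilon_1=\varepsilon^{1+a},\quad\ell_1=\ell/\varepsilon,\quad\ell_0=\ell_1/\varepsilon_1,\quad\delta=\ell^{a+\gamma}.$$
All these numbers tend to zero with $\ell$, and
$$\varepsilon\ell^a=\varepsilon_1\ell_1^a=\delta,\qquad\ell_0^{a+1}\le\delta,\qquad\ell_0^{r-2}\le\delta^2.\tag{15}$$
We use the known rate at the three scales $\ell_0,\ell_1,\ell$ in turn. Every polynomial and rational function below has degree bounded independently of $\ell$.

*Step 1. Polynomial coefficients.* Take an approximation $P_0$ of $V$ at scale $\ell_0$. After adding $O(1/\ell_0)$ points, each interval $T_0$ of its partition satisfies $|T_0|\le\ell_0$ and $\int_{T_0}|V-P_0|^2\lesssim\ell_0^{2a+1}$.

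Let $t_0$ be the left end of $T_0$. Define polynomials $z_0,q_0$ on $T_0$ by $(z_0'',q_0')=P_0$, with $z_0,z_0',q_0$ equal to $z,z',q$ at $t_0$. Then $y=z-z_0$ satisfies
$$|y|\lesssim\ell_0^{a+2},\qquad|y'|+|q-q_0|\lesssim\ell_0^{a+1},\qquad\|y''\|_2\lesssim\ell_0^a.\tag{16}$$
Here and below, derivatives are taken inside each interval.

Compose the Taylor polynomials of $b,S,H_x\in\mathcal C^{r-2}$ at $\xi(t_0)$ with $(t,z_0,q_0)$. This gives polynomials $b_0,S_0,X_0$ in $t$ such that
$$|b(\xi)-b_0|+|S(\xi)-S_0|+|H_x(\xi)-X_0|\lesssim\ell_0^{r-2}+\ell_0^{a+1}\lesssim\delta.\tag{17}$$
For small $\ell$, the symmetric matrices $S_0$ are bounded and uniformly positive definite.

Let $\hat h$ be the Taylor polynomial of $h\in\mathcal C^r$ at $z(t_0)$. Put $N=D\hat h(z_0)^*$ and define $R$ by
$$g=\hat h(z_0)+N^*y+R.$$
Then $R=(h-\hat h)(z)+\Pi(z,z_0)[y,y]$, where $\Pi$ is a polynomial with bounded coefficients and values in bilinear maps. Since $|z_0''|\lesssim1+|y''|$,
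$$|R''|\lesssim\ell_0^{r-2}+|y|^2+|y'|^2+|y||y''|.$$
By (15) and (16),
$$\|R''\|_1\le\|R''\|_2\lesssim\delta^2.\tag{18}$$
Define $\tilde\nu$ by the exact relation $z''=b_0+S_0\tilde\nu$. From (4), (17) and $|N-Dh(z)^*|\lesssim\delta$ we obtain
$$|\tilde\nu-\nu|+|\tilde\nu-N\lambda|\lesssim\delta.\tag{19}$$

The following representation will be used twice. Let $T\subset T_0$ be an interval and $P$ a polynomial. Define $\zeta,R_T$ on $T$ by $\zeta''=z''-P$ and $R_T''=R''$, with zero value and derivative at the left end of $T$. Then
$$g=c_T+N^*\zeta+R_T\quad\text{on }T,\tag{20}$$
where $c_T$ is a polynomial. For $v=\zeta$ or $v=R_T$, we have in both $L^1(T)$ and $L^2(T)$
$$|T|^{-2}\|v\|\le|T|^{-1}\|v'\|\le\|v''\|.\tag{21}$$

*Step 2. One approximate multiplier for each active set.* Let $N_I$ be $N$ with the columns $j\notin I$ replaced by zero. Put
$$G_I=(N_IN_I^*+\delta^2Id)^{-1}N_I,\qquad Q_I=G_IN_I^*=G_IN^*.$$
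These matrices are rational in $t$. The singular value decomposition shows that $Q_I$ is symmetric and
$$0\le Q_I\le Id,\qquad|G_I|\lesssim1/\delta,\qquad|(Id-Q_I)N_I|\lesssim\delta.\tag{22}$$

On each $T_0$, apply Lemma 2.3 to the entries of all $G_I,Q_I$, with parameters $\varepsilon_1$ and $\eta=\delta^2$. Refine the result by the partition of an approximation $P_1$ of $z''$ at scale $\ell_1$. There are now $\lesssim\ell_1^{-1}\log(1/\ell)$ intervals, and the exceptional ones have total length $\lesssim\delta^2$.

Let $T$ be nonexceptional, and use (20) with $P=P_1$. By (5), $(G_Ig)''=0$ on $E_I\cap T$. On this set, therefore,
$$Q_IS_0\tilde\nu=Q_I(P_1-b_0)-(G_Ic_T)''-\big[2Q_I'\zeta'+Q_I''\zeta+(G_IR_T)''\big].\tag{23}$$
By (6), (21) and (22), the bracket has $L^2(T)$ norm
$$\lesssim\varepsilon_1\|z''-P_1\|_{L^2(T)}+\delta^{-1}\|R''\|_{L^2(T)}.$$

On $E_I$ we have $N\lambda=N_I\lambda$, so $|(Id-Q_I)\tilde\nu|\lesssim\delta$ by (19) and (22). Hence the matrix $W_I=Q_IS_0Q_I+Id-Q_I$ satisfies $W_I\tilde\nu=Q_IS_0\tilde\nu+O(\delta)$ on $E_I$. It is uniformly positive definite on $T$, because $S_0$ is and $0\le Q_I\le Id$. Define the rational function
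$$\omega_I=W_I^{-1}\big(Q_I(P_1-b_0)-(G_Ic_T)''\big).$$
Summing over nonexceptional $T$ and using (15), (18) and (23), we get
$$\sum_T\int_{E_I\cap T}|\tilde\nu-\omega_I|^2\lesssim\varepsilon_1^2\ell_1^{2a}+\delta^2\lesssim\delta^2.$$

Let $\lambda^I(t)$ minimize $|N(t)\mu-\omega_I(t)|^2+\delta^2|\mu|^2$ over the cube
$$\{\mu\in[0,\Lambda]^m\mid\mu_j=0\text{ for }j\notin I\},$$
and put $w_I=N\lambda^I$. Both functions are uniformly bounded. For $t\in E_I$, comparison with $\mu=\lambda(t)$ and (19) give $|w_I-\omega_I|\le|\tilde\nu-\omega_I|+C\delta$. Thus $E(t)=|\tilde\nu(t)-w_{I(t)}(t)|$ satisfies
$$\sum_T\int_TE^2\lesssim\delta^2.\tag{24}$$

The minimizer over the affine hull of each face of the cube is rational in $t$. Among those of these candidates that lie in the cube, $\lambda^I(t)$ has the least value. This choice depends only on the signs of a bounded number of rational functions. After dividing each $T$ into a bounded number of intervals, all $\lambda^I$ and $w_I$ are therefore rational on each interval.

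*Step 3. Ordering the active sets.* On each of these intervals, apply Lemma 2.3 to the entries of all $\lambda^I$, $w_I$ and $w_I-w_J$, with parameters $\varepsilon$ and $\eta=\delta^2$. Refine by the partition of an approximation $P_2$ of $z''$ at scale $\ell$. There are now $\lesssim\ell^{-1}\log^2(1/\ell)$ intervals. The exceptional intervals from both steps have total length $\lesssim\delta^2$.

Let $T$ be nonexceptional, and use (20) with $P=P_2$. Put $\Phi_I=\langle\lambda^I,g\rangle'$. This function is Lipschitz on $T$, and $\Phi_I=\Phi_I'=0$ on $E_I\cap T$ by (5). Write $|x|_0^2=\langle S_0x,x\rangle$. Differentiating $\langle\lambda^I,g\rangle$ twice and completing the square gives
$$\Phi_I'=\rho_I+\tfrac12|\tilde\nu|_0^2-\tfrac12|\tilde\nu-w_I|_0^2+2\langle w_I',\zeta'\rangle+\langle w_I'',\zeta\rangle+\langle\lambda^I,R_T\rangle'',\tag{25}$$
where
$$\rho_I=\langle\lambda^I,c_T\rangle''+\langle w_I,b_0-P_2\rangle+\tfrac12|w_I|_0^2$$
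is rational. Set
$$Y=\varepsilon\big(|T|^{-1}|\zeta'|+|T|^{-2}|\zeta|\big),\qquad Z=\max_I|\langle\lambda^I,R_T\rangle''|.$$
By (6), (15), (18) and (21),
$$\sum_T\int_T(Y^2+Z)\lesssim\varepsilon^2\|z''-P_2\|_2^2+\|R''\|_1\lesssim\delta^2.\tag{26}$$

Divide $T$ into a bounded number of intervals on which the order of the functions $\rho_I$ is fixed. Suppose that $\rho_I\le\rho_J$ on one of them. On $E_J$, subtract $\Phi_J'=0$ from (25) and apply (6) to $w_I-w_J$. This yields
$$\Phi_I'\le-\tfrac12|\tilde\nu-w_I|_0^2+\tfrac12|\tilde\nu-w_J|_0^2+C|w_I-w_J|\,Y+2Z.$$
On $E_J$ we have $|\tilde\nu-w_J|=E$ and $|w_I-w_J|\le|\tilde\nu-w_I|+E$. Young's inequality now gives
$$\Phi_I'\le C(E^2+Y^2+Z)-\tfrac14|\tilde\nu-w_I|_0^2.$$
By Lemma 2.2, a further bounded subdivision produces intervals $T'$, each with a set $I$ such that
$$\int_{T'}|\tilde\nu-w_I|^2\lesssim\int_{T'}(E^2+Y^2+Z).\tag{27}$$

*Step 4. The improved rate.* Fix an integer $d$ with $\gamma(d+1)\ge a+\gamma$. On $T'$, let $P$ be a Taylor polynomial of degree $d$ of the corresponding $w_I$. By (6), $|w_I-P|\lesssim\varepsilon^{d+1}\le\delta$. Set $P=0$ on the exceptional intervals. Since $\nu$ is bounded, (19), (24), (26) and (27) imply $\|\nu-P\|_2\lesssim\delta$. By (3), (4) and (17),
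$$\|V-(b_0+S_0P,\ P-X_0)\|_2\lesssim\ell^{a+\gamma}.$$
This approximation has $\lesssim\ell^{-1}\log^2(1/\ell)$ polynomial pieces. Define $\tilde\ell$ by $\tilde\ell^{\,a+\gamma/2}=\ell^{a+\gamma}$. The number of pieces is then $\lesssim1/\tilde\ell$, so $V$ has rate $a+\gamma/2$. □

**Proof of Theorem 5.1.** For $r\le3$, use Theorem 4.1 and the remark following its proof. For $r>3$, Proposition 5.2 and Lemma 2.5 give $V\in B_1^s$ for every $s<(r-2)/(r-1)$. Since $V$ is bounded, $\|\Delta_\tau V\|_\sigma^\sigma\lesssim\|\Delta_\tau V\|_1$. Finally, $\psi'=q'+H_x(\xi)$, and $H_x(\xi)$ is Lipschitz. □

## 6. Applications

In this section the controls take values in a Euclidean space.

**Corollary 6.1.** *Let $1\le\sigma<\infty$.*

*a*) *Under the assumptions of Theorem* 4.1, *suppose that $\bar u(t)=\mathbf u(t,z(t),z'(t))$ with $\mathbf u\in\mathcal C^{r-1}$. Then $\bar u'\in B_\sigma^{s(r,\sigma)}$.*

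*b*) *Under the assumptions of Theorem* 5.1, *suppose that $\bar u(t)=\mathbf u(t,z(t),q(t))$ with $\mathbf u\in\mathcal C^{r-1}$. Then $\bar u'\in B^s_\sigma$ for every $0<s<s(r,\sigma)$.*

*In neither case does the conclusion hold in general with an exponent larger than $s(r,\sigma)$.*

**Proof.** Apply the chain rule. Along the extremal, $D\mathbf u$ is Hölder continuous with exponent $\min\{1,r-2\}\ge s(r,\sigma)$, so multiplication by it preserves the estimates. The last assertion follows from Theorem 3.1, where $\bar u=z'=q$. □

**Remark.** Case *a*) covers control-affine systems with $\mathcal C^{r-1}$ coefficients and an injective control matrix. For $C^\infty$ data, case *b*) gives $\bar u\in W^{1+s,\sigma}$ for all $s<1/\sigma$. In this scale the optimal control is as regular as a control with a single corner. By Theorem 3.2, its derivative may nevertheless be discontinuous on a set of positive measure. □
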